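# One Column Ordering for All Ranks in Nonnegative Matrix Factorization Under Noisy Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hottopixx method for separable nonnegative matrix factorization (NMF) must be told the factorization rank $r$ and the noise level $\epsilon$. Gillis and Luce dispensed with $r$, and Mizutani dispensed with $\epsilon$. We ask whether both can be dropped. A matrix may be nearly separable at several ranks, so we look for a single ordering of its columns whose first $r$ entries solve the rank-$r$ problem for every $r$ at once.

For recovering the basis, this costs only a constant factor. We compute in polynomial time, from the matrix alone, an ordering with error $O(\epsilon/\kappa)$ for all decompositions simultaneously, where $\kappa$ measures the conditioning of the basis. For fitting the data, the cost is a factor $\Theta(r)$. Every matrix has an ordering whose first $r$ columns fit it within $96r$ times the optimum for all $r$, and no guarantee better than $(r-1)/2$ is possible.

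## 1 Introduction

A nonnegative matrix is separable if a few of its columns, called the basis, generate all the others. Arora et al. [1] showed that the basis can be found in polynomial time, even under small perturbations. The problem arises in topic modeling and hyperspectral unmixing, where the basis consists of anchor words or pure materials.

Bittorf et al. [3] gave a linear programming (LP) method, Hottopixx, whose input is the matrix $A$, the rank $r$ and the noise level $\epsilon$. Gillis and Luce [10] designed a variant with input $(A,\epsilon)$. Mizutani [15] designed one with input $(A,r)$ and proved that little robustness is lost. This leaves the case in which the input is just $A$.

In that case the rank cannot in general be identified. The same matrix can have an accurate coarse decomposition and an exact finer one. We can, however, ask for an ordering of the columns that the user may cut off at any point, so that raising the rank never withdraws a column already selected. The greedy algorithms SPA [11] and SNPA [8] have this convenient property, but their error bounds involve the square or the cube of a condition number.

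The difficulty is that good solutions for different ranks need not be nested. A basis column of a coarse decomposition may be a mixture of basis columns of a finer one. It must then be replaced by a column that serves both decompositions, and there may be many decompositions to reconcile.

Our main contribution is to determine the cost of this reconciliation up to constant factors. We give a postprocessing that turns separate solutions for the ranks $1,\ldots,n$ into one ordering. It attains the optimal order of error in the basis and loses a factor $O(r)$ in the residual. An example shows that this loss is unavoidable.

Section 2 states the problem, and Section 3 gives the results and compares them with earlier work. Section 4 develops the postprocessing, and Section 5 constructs its input. Section 6 proves the lower bound.

### 1.1 Notation and Symbols

We set $N=\{1,\ldots,n\}$ and $R=\{1,\ldots,r\}$. The $u$th column of $A\in\mathbb R^{d\times n}$ is $a_u$, and $e_i$ is the $i$th unit vector. For $J\subset N$, $\operatorname{conv}(J)$ is the convex hull of $\{a_j:j\in J\}$. Distances and Lipschitz constants refer to the $L_1$ norm, and the distance to the empty set is $+\infty$. For a matrix, $\|\cdot\|_1$ is the largest $L_1$ norm of a column. For a function $g$ on $\mathbb R^d$ and $u\in N$, we abbreviate $g(a_u)$ to $g(u)$.

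## 2 Problem and Preliminaries

We use the model of [7, 15].

**Assumption 1.** $A=WH+E$, where $W\in\mathbb R_+^{d\times r}$ and $H=[I,\bar H]\Pi\in\mathbb R_+^{r\times n}$ for a permutation matrix $\Pi$. All columns of $W$ and $H$ have unit $L_1$ norm, and $\|E\|_1\le\epsilon$.

We call such an expression a *decomposition* of $A$ with rank $r$ and noise level $\epsilon$. Its *basis indices* $\phi(1),\ldots,\phi(r)$ satisfy $H(:,\phi(k))=e_k$. Its conditioning is measured by

$$\kappa=\min_{k\in R}\ \min_{z\ge0}\ \|w_k-W(:,R\setminus\{k\})z\|_1\in[0,1],$$

with $\kappa=1$ when $r=1$.

There are two ways to evaluate a nonempty set $J\subset N$. Its *residual* is

$$\theta(J)=\max_{u\in N}\operatorname{dist}(a_u,\operatorname{conv}(J)),$$

and we write $\theta^*_s=\min_{|J|=s}\theta(J)$. If $|J|=r$, its *error* relative to a decomposition of rank $r$ is

$$\operatorname{err}(J)=\min_{\sigma}\max_{k\in R}\|w_k-a_{\sigma(k)}\|_1,$$

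where $\sigma$ ranges over the bijections from $R$ to $J$. Given an ordering of $N$, we write $P_s$ for the set of its first $s$ entries.

**Problem 1.** Given only $A$, find an ordering of $N$ such that $\operatorname{err}(P_r)$ and $\theta(P_r)$ are small for every $r$ and every decomposition of rank $r$.

Our arguments use the convex set of affine functions

$$\mathcal G=\{g(x)=\gamma+q^\top x:\ \|q\|_\infty\le1,\ \ g(u)\ge0\text{ for all }u\in N\}.$$

Its members are 1-Lipschitz. We call $f\in\mathcal G$ *tight* if $\min_{u\in N}f(u)=0$. The next two lemmas are proved in Appendix A. The first is standard duality, and the second is a dual form of estimates used in [1, 7].

**Lemma 1.** For every nonempty $J\subset N$,

$$\theta(J)=\max_{f\text{ tight}}\ \min_{j\in J}f(j).$$

The value and a maximizer can be computed by LP.

**Lemma 2.** Under Assumption 1, the following hold.

(a) If $|J|=r$, then $\theta(J)\le\operatorname{err}(J)+\epsilon$ and $\operatorname{err}(J)\le2+\epsilon$. The set of basis indices has residual at most $2\epsilon$.

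(b) There are $\psi_1,\ldots,\psi_r\in\mathcal G$ with $\psi_k(\phi(k))\le2\epsilon$ and $\psi_k(u)\ge\kappa(1-H(k,u))$ for all $u\in N$. In particular,

$$\psi_k(u)+\psi_{k'}(u)\ge\kappa\qquad\text{for all }u\in N\text{ and }k\ne k'.\tag{1}$$

## 3 Main Results

The first result concerns the postprocessing, Algorithm 3. It receives *candidates* $K_1,\ldots,K_n\subset N$ with $|K_s|=s$. They need not be related to one another.

**Theorem 1.** For any real matrix $A$ and any candidates, Algorithm 3 returns an ordering with the following properties.

(a) $\theta(P_s)\le96\,s\,\theta(K_s)$ for every $s\in N$.

(b) For every decomposition of $A$ with $\kappa>0$,

$$\operatorname{err}(P_r)\le\frac{41\,(\theta(K_r)+\epsilon)}{\kappa}.$$

On rational input, the algorithm runs in polynomial time.

Taking optimal candidates and using Lemma 2(a) gives an existence statement with no restriction on the noise.

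**Corollary 1.** Every matrix has an ordering such that $\theta(P_s)\le96\,s\,\theta_s^*$ for all $s$, and $\operatorname{err}(P_r)\le123\,\epsilon/\kappa$ for every decomposition with $\kappa>0$.

Algorithm 4 produces candidates in polynomial time. Combining it with the postprocessing solves Problem 1.

**Theorem 2.** There is a deterministic polynomial-time algorithm that receives only $A$ and returns an ordering with the following property. For every decomposition of $A$ with $\kappa>0$,

$$\operatorname{err}(P_r)\le\frac{369\,\epsilon}{\kappa}.$$

If the decomposition satisfies $\epsilon<\kappa/40$, then also

$$\theta(P_r)\le\min\Big\{768\,r,\ \frac{370}{\kappa}\Big\}\,\epsilon.$$

Both bounds have the best possible order, regardless of running time.

**Theorem 3.** Let $r\ge3$, $0<\kappa\le1/2$ and $0<\epsilon\le2\kappa^2/(r-1)$. There is a matrix $A\in\mathbb R_+^{r\times(2r-1)}$ with the following properties.

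(a) It has a decomposition with parameters $r,\kappa,\epsilon$, and $\theta^*_r\le\epsilon$.

(b) It has a noiseless decomposition of rank $2r-2$ whose conditioning parameter is positive.

(c) Every ordering with $\theta(P_{2r-2})=0$ satisfies

$$\operatorname{err}(P_r)\ge\frac{\epsilon}{2\kappa}\qquad\text{and}\qquad\theta(P_r)\ge\frac12\min\Big\{r-1,\ \frac1\kappa\Big\}\,\epsilon.$$

Any ordering that is exact on noiseless decompositions falls under (c). So does any ordering with a finite approximation ratio at every rank. Taking $\kappa\le1/(r-1)$, we conclude that the best ratio $\theta(P_r)/\theta_r^*$ that can be guaranteed for all ranks at once lies between $(r-1)/2$ and $96r$.

We now compare these results with earlier ones. Table 1 lists the closest recovery guarantees. There, $\omega$ is the least distance between two columns of $W$, and $\beta$ is the largest entry of $\bar H$.

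**Table 1.** Guarantees for recovering the basis.

| Method | Input | Nested output | Noise level | Error |
|---|---|---|---|---|
| Hottopixx with postprocessing [7] | $A,r,\epsilon$ | no | $\frac{\kappa\omega}{99(r+1)}$ | $\frac{49(r+1)}{\kappa}\epsilon+2\epsilon$ |
| Gillis and Luce [10] | $A,\epsilon$ | no | $\frac{\kappa(1-\beta)}{15}$ | $\epsilon$ |
| Mizutani [15] | $A,r$ | no | $\frac{\kappa\omega}{578(r+1)}$ | $\frac{136(r+1)}{\kappa}\epsilon$ |
| Exhaustive search [9] | $A,r$ | no | $O(\kappa)$ | $O(\epsilon/\kappa)$ |
| Theorem 2 | $A$ | yes | any | $369\,\epsilon/\kappa$ |

The second row allows no noise when a basis column is duplicated. For every $r\ge2$, the error bound of Theorem 2 is smaller than that of [15]. It has the order that Gillis [9] obtained for one prescribed rank by an exact combinatorial formulation. The algorithm of Arora et al. [1] also has error of this order, but it takes the noise level and the conditioning as input and needs $\epsilon=O(\kappa^2)$.

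Among methods with nested output, SPA requires $W$ to have full column rank. Its error bound is quadratic in the condition number [11], and Barbarino and Gillis [2] proved this to be tight. Preconditioned versions of SPA achieve linear dependence but need $r$ in advance; see [2]. SNPA handles rank-deficient bases, with an error bound cubic in a related condition number [8]. These bounds use Euclidean parameters and are not directly comparable with those in the table.

Theorem 1(a) belongs to the study of incremental approximation. For $k$-center and $k$-median, a single ordering is within a constant factor of the optimum for every $k$ [12, 14]. For convex hulls, Cutler and Breiman [6] observed that archetypes are not nested. Blum, Har-Peled and Raichel [4] analyzed a greedy ordering, allowing extra points and an error that depends on the diameter. We know of no earlier multiplicative guarantee for all prefixes in this setting, or of a lower bound like Theorem 3.

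## 4 Postprocessing for Nested Solutions

### 4.1 Algorithm

We begin with an outline. We retain a subsequence of the candidates whose residuals decrease geometrically, as is customary in incremental approximation [13]. To each index in a retained set we attach one affine function, with the property that any column where the function is small can replace that index. Repeated averaging of these functions then finds a column that is a valid replacement at all scales. This step resembles the successive perturbations in the variational principle of Borwein and Preiss [5].

For $j\in J\subset N$, let

$$\mathcal C(J,j)=\{g\in\mathcal G:\ g(j)\le\theta(J)\}.$$

This is a nonempty polytope in the coefficients of $g$. Define the *margin* of $J$ by

$$\alpha(J)=\min_{j\in J}\ \max_{g\in\mathcal C(J,j)}\ \min_{i\in J\setminus\{j\}}g(i),\tag{2}$$

with $\alpha(J)=+\infty$ for singletons. We call $J$ *sharp* if $\alpha(J)>18\,\theta(J)$.

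Algorithm 1 selects the retained sets $J_1,\ldots,J_L$, which we call *levels*. We write

$$r_\ell=|J_\ell|,\qquad\theta_\ell=\theta(J_\ell),\qquad b_\ell=\min_{i\le\ell}r_i\theta_i.$$

> **Algorithm 1** (Selection of levels)
>
> Input: $A$ and $K_1,\ldots,K_n$. Output: $J_1,\ldots,J_L$.
>
> 1. Set $J_1=K_1$ and $\ell=1$.
> 2. For $s=2,\ldots,n$, as long as $\theta_\ell>0$, set $J_{\ell+1}=K_s$ and increase $\ell$ by one if either
>    - (i) $s\,\theta(K_s)\le b_\ell/4$, or
>    - (ii) $K_s$ is sharp and $\theta(K_s)\le\theta_\ell/4$.

For each level $\ell$ and each $j\in J_\ell$, we construct two members of $\mathcal C(J_\ell,j)$.

- The function $m_{\ell,j}$ attains the inner maximum in (2) for $J=J_\ell$. It is $0$ if $r_\ell=1$.
- Choose a set $S$ among $J_1,\ldots,J_\ell$ with $|S|\,\theta(S)=b_\ell$. For each $v\in S$, let $g_v$ maximize $g(v)$ over $\mathcal C(J_\ell,j)$. Put $p_{\ell,j}=|S|^{-1}\sum_{v\in S}g_v$.

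The first function will control the error and the second the residual. Set

$$c_{\ell,j}=\tfrac12(m_{\ell,j}+p_{\ell,j})\in\mathcal C(J_\ell,j),\qquad T_{\ell,j}=\{u\in N:\ c_{\ell,j}(u)\le4\theta_\ell\}.$$

We call $T_{\ell,j}$ an *anchor*. It plays the role of the anchors in [15], but it is cut out by a halfspace instead of a ball.

> **Algorithm 2** (Descent)
>
> Input: a level $\ell$, a tight function $f$, and $x_\ell\in J_\ell$ with $f(x_\ell)\le\theta_\ell$. Output: a *path* $(x_\ell,\ldots,x_L)$.
>
> 1. Set $f_\ell=f$.
> 2. For $i=\ell,\ldots,L-1$, put $h=\frac12(f_i+c_{i,x_i})$ and $f_{i+1}=h-\min_{u\in N}h(u)$. Let $x_{i+1}$ minimize $f_{i+1}$ over $J_{i+1}$.

We say that the path *visits* $x_i$ at level $i$, and we call $x_L$ its *endpoint*.

> **Algorithm 3** (Postprocessing)
>
> Input: $A$ and $K_1,\ldots,K_n$. Output: an ordering of $N$.
>
> 1. Run Algorithm 1 and compute all functions $c_{\ell,j}$. Let $P$ be an empty list.
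> 2. For $\ell=1,\ldots,L$, perform round $\ell$ as follows.
>    - Suppose that $J_\ell$ is sharp. For each $j\in J_\ell$ that no earlier path visits at level $\ell$, run Algorithm 2 on $(\ell,0,j)$ and append the endpoint to $P$.
>    - Suppose that $J_\ell$ is not sharp. While $\theta(P)>24b_\ell$, find a tight $f$ with $\min_{u\in P}f(u)=\theta(P)$ and a minimizer $j$ of $f$ over $J_\ell$. Run Algorithm 2 on $(\ell,f,j)$ and append the endpoint to $P$.
> 3. Append the remaining indices in any order.

The first level is sharp, so $P$ is nonempty after round 1. By Lemma 1, every call to Algorithm 2 has valid input.

### 4.2 Analysis

#### 4.2.1 Levels and Anchors

**Lemma 3.** The levels satisfy the following.

(a) $\theta_{\ell+1}\le\theta_\ell/4$, $\ b_{\ell+1}\le b_\ell$ and $\theta_\ell\le b_\ell$.

(b) If $J_{\ell+1}$ is not sharp, then $b_{\ell+1}\le b_\ell/4$.

(c) If $s\in N$ and $\ell$ is the last level with $r_\ell\le s$, then $b_\ell\le4s\,\theta(K_s)$.

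*Proof.* When $K_s$ is examined, $b_\ell\le r_\ell\theta_\ell\le s\theta_\ell$. Hence condition (i), like condition (ii), implies $\theta(K_s)\le\theta_\ell/4$. The rest of (a) follows from the definition of $b_\ell$. A level that is not sharp was retained by (i), which gives (b).

Part (c) is immediate if $r_\ell=s$ or $\theta_\ell=0$. Otherwise $K_s$ was examined and rejected, so (i) failed. ∎

**Lemma 4.** The anchors satisfy the following.

(a) If $u\in T_{\ell,j}$ and $g\in\mathcal C(J_\ell,j)$, then $g(u)\le10b_\ell$.

(b) If $J_\ell$ is sharp, the anchors $T_{\ell,j}$ with $j\in J_\ell$ are pairwise disjoint.

*Proof.* Members of $\mathcal G$ are nonnegative on the columns. Therefore

$$m_{\ell,j}(u)\le8\theta_\ell\quad\text{and}\quad p_{\ell,j}(u)\le8\theta_\ell\qquad\text{for }u\in T_{\ell,j}.\tag{3}$$

(a) Let $S$ be the set used to define $p=p_{\ell,j}$, and let $s=|S|$. For every $v\in S$,

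$$g(v)\le g_v(v)\le s\,p(v).$$

Thus the affine function $g-sp$ is nonpositive on $\operatorname{conv}(S)$. It is $(s+1)$-Lipschitz, and $a_u$ is within $\theta(S)$ of $\operatorname{conv}(S)$. Using (3) and $\theta_\ell\le\theta(S)$, we obtain

$$g(u)\le s\,p(u)+(s+1)\theta(S)\le(9s+1)\theta(S)\le10b_\ell.$$

(b) Let $j\ne j'$. Each index of $J_\ell$ differs from at least one of $j$ and $j'$. Hence $m_{\ell,j}+m_{\ell,j'}\ge\alpha(J_\ell)$ on $\operatorname{conv}(J_\ell)$. This sum is 2-Lipschitz, so its value at any column is at least $\alpha(J_\ell)-2\theta_\ell>16\theta_\ell$. By (3), no index lies in both anchors. ∎

#### 4.2.2 Structure of the Paths

The next lemma shows that a path stays inside the anchor of every index it has visited, however many levels there are.

**Lemma 5.** Consider a run of Algorithm 2, and let $\ell\le i\le t\le L$.

(a) $f_t\in\mathcal C(J_t,x_t)$.

(b) $f(u)\le2^{t-\ell}f_t(u)+4\theta_\ell$ for every $u\in N$.

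(c) $x_t\in T_{i,x_i}$.

*Proof.* Every $f_t$ is tight. Part (a) holds by the input condition when $t=\ell$, and by Lemma 1 when $t>\ell$.

In iteration $i$, we have $\min_u h(u)\le h(x_i)\le\theta_i$. Hence

$$f_i(u)+c_{i,x_i}(u)\le2f_{i+1}(u)+2\theta_i\qquad\text{for all }u\in N.$$

Both terms on the left are nonnegative. For $t>i$, iterating this inequality and using Lemma 3(a) gives

$$\begin{aligned}f_i(u)+c_{i,x_i}(u)&\le2^{t-i}f_t(u)+\sum_{k=i}^{t-1}2^{k-i+1}\theta_k\\&\le2^{t-i}f_t(u)+4\big(1-2^{-(t-i)}\big)\theta_i.\end{aligned}\tag{4}$$

Taking $i=\ell$ proves (b) for $t>\ell$, and the case $t=\ell$ is trivial.

For (c) with $t>i$, put $u=x_t$ in (4). Since $2^{t-i}f_t(x_t)\le2^{t-i}\theta_t\le2^{-(t-i)}\theta_i$, we get $c_{i,x_i}(x_t)\le4\theta_i$. For $t=i$, we have $c_{i,x_i}(x_i)\le\theta_i$ by construction. ∎

We next show that paths never meet. This bounds the length of $P$.

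**Lemma 6.** Consider a path started in round $\ell$ of Algorithm 3. At every level $t\ge\ell$, it visits an index that no earlier path visits at that level.

*Proof.* Lemmas 4(b) and 5(c) imply the following.

> (∗) Two paths that visit different indices at a sharp level also visit different indices at all later levels.

All earlier paths start at levels at most $\ell$. If $J_\ell$ is sharp, the new path starts at an unvisited index, and (∗) proves the claim.

Suppose that $J_\ell$ is not sharp. Let $\bar t$ be the first sharp level after $\ell$, or $L$ if there is none. By (∗), it suffices to treat $\ell\le t\le\bar t$. No level strictly between $\ell$ and $t$ is sharp. For $t>\ell$, Lemma 3 therefore gives $b_t\le b_{t-1}\le4^{-(t-1-\ell)}b_\ell$. It follows that

$$2^{t-\ell}b_t\le2b_\ell\qquad\text{for }\ell\le t\le\bar t.\tag{5}$$

Let $f$, $f_t$ and $x_t$ belong to the new path. Assume that an earlier path, with endpoint $u\in P$, also visits $x_t$ at level $t$. Lemma 5(c), applied to the earlier path, gives $u\in T_{t,x_t}$. Lemma 5(a), applied to the new path, gives $f_t\in\mathcal C(J_t,x_t)$. Hence $f_t(u)\le10b_t$ by Lemma 4(a). Now Lemma 5(b) and (5) yield

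$$f(u)\le10\cdot2^{t-\ell}b_t+4\theta_\ell\le24b_\ell.$$

But $f$ was chosen to exceed $24b_\ell$ at every index of $P$. This is a contradiction. ∎

**Lemma 7.** Every round terminates, and the entries of $P$ are distinct. After round $\ell$,

$$|P|\le r_\ell\qquad\text{and}\qquad\theta(P)\le24b_\ell.$$

If $J_\ell$ is sharp, then at that point $P$ consists of exactly one index from each anchor $T_{\ell,j}$, $j\in J_\ell$.

*Proof.* By Lemma 6, the paths started in rounds $1,\ldots,\ell$ visit distinct indices of $J_\ell$ and have distinct endpoints. So there are at most $r_\ell$ of them, and the round terminates. If $J_\ell$ is not sharp, the residual bound is the stopping condition.

If $J_\ell$ is sharp, each $j\in J_\ell$ is visited by exactly one path, whose endpoint lies in $T_{\ell,j}$. These anchors are disjoint. Let $f$ be tight. By Lemma 1, $f\in\mathcal C(J_\ell,j)$ for some $j\in J_\ell$. By Lemma 4(a), $f$ is at most $10b_\ell$ at the corresponding endpoint. Lemma 1 then gives $\theta(P)\le10b_\ell$. ∎

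#### 4.2.3 Robustness to Noise

*Proof of Theorem 1.* (a) Let $\ell$ be the last level with $r_\ell\le s$. The list obtained after round $\ell$ is contained in $P_s$. Lemmas 7 and 3(c) give

$$\theta(P_s)\le24b_\ell\le96\,s\,\theta(K_s).$$

(b) Fix a decomposition. Write $\theta=\theta(K_r)$ and $\tau=\theta+\epsilon$. If $\tau>\kappa/20$, then $\operatorname{err}(P_r)\le2+\epsilon\le41\tau/\kappa$. We may thus assume $\tau\le\kappa/20$.

We first show that $K_r$ is a sharp level. Take $\psi_k$ from Lemma 2, and let $\hat\psi_k=\psi_k-\min_u\psi_k(u)$. This function is tight, and the constant subtracted is at most $2\epsilon$. By Lemma 1, any nonempty set $J$ contains indices $j_1,\ldots,j_r$ with

$$\hat\psi_k(j_k)\le\theta(J),\qquad\psi_k(j_k)\le\theta(J)+2\epsilon.\tag{6}$$

If two of these indices coincide, (1) gives $\theta(J)\ge\kappa/2-2\epsilon\ge2\kappa/5$. Hence every nonempty set with fewer than $r$ elements has residual at least $2\kappa/5>4\theta$. For $J=K_r$, the indices must be distinct, so $K_r=\{j_1,\ldots,j_r\}$. We fix these indices from now on.

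We have $\hat\psi_k\in\mathcal C(K_r,j_k)$. For $k'\ne k$, (1) and (6) give $\hat\psi_k(j_{k'})\ge\kappa-\theta-4\epsilon$. Therefore

$$\alpha(K_r)\ge\kappa-\theta-4\epsilon\ge\tfrac45\kappa,\qquad\alpha(K_r)-18\theta\ge\kappa-19\tau>0.$$

So $K_r$ is sharp. If $r=1$, it is the first level. If $r>1$, all sets retained before it have residual greater than $4\theta$. Algorithm 1 therefore reaches $s=r$, and condition (ii) holds. In either case $K_r=J_\ell$ for some $\ell$. By Lemma 7, $P_r=\{u_1,\ldots,u_r\}$ with $u_k\in T_{\ell,j_k}$.

It remains to bound $\|a_{u_k}-w_k\|_1$. Choose a convex combination $y=\sum_{j\in K_r}\lambda_ja_j$ within distance $\theta$ of $a_{u_k}$. By (3), $m_{\ell,j_k}(y)\le9\theta$. The margin bound gives $m_{\ell,j_k}(y)\ge\frac45\kappa(1-\lambda_{j_k})$. Thus

$$1-\lambda_{j_k}\le12\theta/\kappa.$$

Lemma 2(b) and (6) give $1-H(k,j_k)\le(\theta+2\epsilon)/\kappa$. The probability vector $z=\sum_j\lambda_jH(:,j)$ has $z(k)\ge\lambda_{j_k}H(k,j_k)$, and so

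$$1-z(k)\le(1-\lambda_{j_k})+(1-H(k,j_k))\le13\tau/\kappa.$$

Finally, $\|y-Wz\|_1\le\epsilon$ and $\|Wz-w_k\|_1\le\|z-e_k\|_1=2(1-z(k))$. Hence

$$\|a_{u_k}-w_k\|_1\le\theta+\epsilon+26\tau/\kappa\le27\tau/\kappa.$$

As for the running time, there are at most $n$ levels and at most $n$ paths. The residuals, the margins, the functions $c_{\ell,j}$ and the starting functions come from $O(n^3)$ LPs of polynomial size. The slope of each $f_i$ is a dyadic combination of at most $n$ of the resulting slopes, and its constant term is determined by tightness. All numbers thus have polynomial encoding length. ∎

## 5 Construction of the Candidates

### 5.1 Algorithm

We need candidates with residual $O(\epsilon)$. We adapt the robust loner test of Arora et al. [1], which deletes the neighbors of a column and measures its distance to the hull of the rest. We define neighbors through the asymmetric quantity

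$$\rho(i,u)=\operatorname{dist}(2a_u-a_i,\ \operatorname{conv}(N)).$$

Note that $\rho(i,i)=0$. Every $g\in\mathcal G$ is 1-Lipschitz and nonnegative on $\operatorname{conv}(N)$. Evaluating it at $2a_u-a_i$ gives

$$g(i)\le2g(u)+\rho(i,u).\tag{7}$$

As in Mizutani's postprocessing [15], we avoid using the noise level by considering clusters of every radius. As in the hybrid postprocessing of [10], we choose among the outcomes by their residuals.

> **Algorithm 4** (Candidates)
>
> Input: $A$. Output: $K_1,\ldots,K_n$.
>
> 1. For each $\delta\in\{\rho(i,u):i,u\in N\}$, build a list as follows.
>    - Form the clusters $B_i=\{u:\rho(i,u)\le\delta\}$, and set $\operatorname{score}(i)=\operatorname{dist}(a_i,\operatorname{conv}(N\setminus B_i))$.
>    - Scan $N$ in order of nonincreasing score. Keep an index unless some cluster contains both it and an index kept earlier.
>    - List the kept indices in the order found, followed by the others.
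> 2. For each $s$, let $K_s$ have the least residual among the prefixes of length $s$ of these lists.

There are at most $n^2$ lists, and each distance is the value of an LP. The algorithm therefore runs in polynomial time.

### 5.2 Analysis

**Lemma 8.** For every decomposition with $\epsilon<\kappa/40$, Algorithm 4 gives $\theta(K_r)\le8\epsilon$.

*Proof.* Consider the largest $\delta$ in step 1 that is at most $4\epsilon$. For this value, $B_i=\{u:\rho(i,u)\le4\epsilon\}$. We first show that

$$H(k,u)\ge\tfrac12\quad\Longrightarrow\quad u\in B_{\phi(k)}.\tag{8}$$

Indeed, $z=2H(:,u)-e_k$ is then a probability vector. The point $2a_u-a_{\phi(k)}$ is within $3\epsilon$ of $Wz$, and $Wz$ is within $\epsilon$ of $\sum_{k'}z(k')a_{\phi(k')}\in\operatorname{conv}(N)$.

Call $i$ *exposed* if $\operatorname{score}(i)>2\epsilon$. By (8) and Lemma 2(b), $\psi_k\ge\kappa/2$ at all indices outside $B_{\phi(k)}$. Hence $\operatorname{score}(\phi(k))\ge\kappa/2-2\epsilon>2\epsilon$, so every basis index is exposed.

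If $i$ is exposed, then $B_i$ contains some $\phi(k)$, since otherwise Lemma 2(a) would give $\operatorname{score}(i)\le2\epsilon$. By (7),

$$\psi_k(i)\le8\epsilon.\tag{9}$$

Since $16\epsilon<\kappa$, (1) shows that $k$ is unique. We call it the *type* of $i$. The index $\phi(k)$ has type $k$.

By (9) and Lemma 2(b), an exposed index $i$ of type $k$ has $H(k,i)\ge1-8\epsilon/\kappa>1/2$. So all exposed indices of type $k$ lie in the cluster $B_{\phi(k)}$. On the other hand, suppose that a cluster $B_v$ contains exposed indices of different types $k$ and $k'$. Then (7) and (9) give $\psi_k(v)\le20\epsilon$ and $\psi_{k'}(v)\le20\epsilon$, contradicting (1).

The exposed indices are scanned first. By the preceding paragraph, exactly one of each type is kept, and these indices $i_1,\ldots,i_r$ begin the list. Let $f$ be tight. Lemmas 1 and 2(a) give a $k$ with $f(\phi(k))\le2\epsilon$. If $i_k$ is the kept index of type $k$, then $\phi(k)\in B_{i_k}$, and (7) gives $f(i_k)\le8\epsilon$. By Lemma 1, this prefix has residual at most $8\epsilon$. ∎

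*Proof of Theorem 2.* Run Algorithm 4 and then Algorithm 3. Neither refers to a decomposition. Now fix any decomposition with $\kappa>0$.

If $\epsilon\ge\kappa/40$, then $\operatorname{err}(P_r)\le2+\epsilon\le81\epsilon/\kappa$. Otherwise $\theta(K_r)\le8\epsilon$ by Lemma 8. Theorem 1 then gives $\operatorname{err}(P_r)\le369\epsilon/\kappa$ and $\theta(P_r)\le768\,r\epsilon$. Lemma 2(a) gives $\theta(P_r)\le370\epsilon/\kappa$. ∎

## 6 Lower Bound

The example is a flat pyramid with its tip cut off. The center of the top face serves as the apex at rank $r$, but it is not a vertex of the hull.

*Proof of Theorem 3.* Put $\nu=r-1\ge2$ and $\eta=\epsilon/(2\kappa)\le\kappa/\nu$. Index the coordinates by $0,\ldots,\nu$, and define

$$\bar e=\frac1\nu\sum_{i=1}^{\nu}e_i,\qquad w=\kappa e_0+(1-\kappa)\bar e,\qquad y_i=w+\eta(e_i-\bar e).$$

Let $A=[e_1,\ldots,e_\nu,\ y_1,\ldots,y_\nu,\ w]$, and put $\zeta=(1-\kappa-\eta)/\nu>0$. The vector $y_i$ has entry $\kappa$ in coordinate $0$, entry $\zeta+\eta\le1/\nu$ in coordinate $i$, and entry $\zeta$ elsewhere. Thus all columns are probability vectors. We use two facts.

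- *Each $e_i$, $1\le i\le\nu$, is at distance at least $1$ from the cone of the other columns.* The 1-Lipschitz linear function $x(i)-\sum_{k\ne i}x(k)$ equals $1$ at $e_i$. It is nonpositive at every other column, because their $i$th entries are at most $1/2$.
- *No $y_i$ lies in the cone of the other columns.* The coefficients of a representation would sum to one. Coordinate $0$ would force all the weight onto $w$ and the other $y_k$. All of these have $i$th entry smaller than $\zeta+\eta$.

(a) Take $W=[e_1,\ldots,e_\nu,w]$. The distance from $w$ to the cone of $e_1,\ldots,e_\nu$ is $\kappa$. By the first fact, the conditioning parameter of $W$ is exactly $\kappa$. Moreover,

$$y_i=(1-\eta)w+\eta e_i+\eta\kappa(e_0-\bar e),$$

and the last term has norm $2\eta\kappa=\epsilon$. This gives the decomposition. Its basis columns carry no noise, so $\theta_r^*\le\epsilon$.

(b) The column $w$ is the average of the $y_i$. Hence the first $2\nu$ columns form the basis of a noiseless decomposition. Its conditioning parameter is positive by the two facts.

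(c) By the two facts, $\theta(P_{2\nu})=0$ forces $w$ to come last. Since $r\le2\nu$, the first $r$ columns are chosen from the $e_i$ and the $y_i$. We have $\|y_i-w\|_1=2\eta(1-1/\nu)\ge\eta$ and $\|e_i-w\|_1\ge1$. Thus $\operatorname{err}(P_r)\ge\eta=\epsilon/(2\kappa)$.

The claimed residual bound equals $\eta\min\{1,\nu\kappa\}$, which is less than $1$. If some $e_i$ is not selected, the first fact proves it. Otherwise the selected columns are $e_1,\ldots,e_\nu$ and a single $y_i$, say $y_1$. Let $x=\lambda y_1+\sum_i\mu_ie_i$ have nonnegative coefficients. Coordinates $0$ and $1$ give

$$\|x-y_2\|_1\ge\kappa|1-\lambda|+\max\{0,\ \lambda(\zeta+\eta)-\zeta\}.$$

If $\lambda\ge1$, this is at least $\eta$. If $\lambda=1-\xi$ with $\xi>0$, it is at least

$$\kappa\xi+\max\{0,\ \eta-\xi/\nu\}.$$

The minimum of this piecewise linear function over $\xi\ge0$ is attained at $\xi=0$ or $\xi=\nu\eta$. It equals $\eta\min\{1,\nu\kappa\}$, as required. ∎

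**Remark 1.** The residual lower bound allows arbitrary nonnegative coefficients. It does not depend on our convention that they sum to one.

**Remark 2.** The residual bound of Corollary 1 holds for any finite set in any normed space. In the proof, one only replaces $\|q\|_\infty$ in the definition of $\mathcal G$ by the dual norm. The example with $\kappa\le1/\nu$ gives a ratio of at least $(r-1)/4$ in every $L_p$ norm, $1\le p\le\infty$. Indeed, $\theta_r^*\le\epsilon$ still holds, the last estimate uses only two coordinates, and a missing $e_i$ causes a discrepancy of at least $1/2$ in coordinate $i$. So the price of nesting is $\Theta(r)$ for Euclidean convex hull approximation as well.

## 7 Concluding Remarks

Both the rank and the noise level can be removed from the input of separable NMF. One ordering recovers the bases of all decompositions with error $O(\epsilon/\kappa)$. The cost appears in the fit. For $\epsilon<\kappa/40$, residual $O(\epsilon)$ is attainable at each rank separately, whereas the best guarantee for a single ordering has order $\min\{r,1/\kappa\}\,\epsilon$.

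Our results are theoretical. The algorithms solve many LPs, the constants have not been optimized, and we report no experiments.

Two questions remain. First, the postprocessing is polynomial for every matrix, but Corollary 1 feeds it optimal candidates. We do not know whether the ratio $O(r)$ can be attained for all prefixes in polynomial time without a condition such as $\epsilon<\kappa/40$. Second, concatenating optimal sets of sizes $1,2,4,\ldots$ gives residual at most $\theta_r^*$ within the first $4r$ columns. It would be interesting to determine how the ratio falls from $\Theta(r)$ to $1$ as the permitted prefix grows from $r$ to $4r$.

## Appendix A: Proofs of Lemmas 1 and 2

We use the following form of separation. For a point $x$ and a nonempty finite set $Y$,

$$\operatorname{dist}(x,\operatorname{conv}Y)=\max_{\|q\|_\infty\le1}\ \min_{y\in Y}q^\top(y-x).\tag{10}$$

*Proof of Lemma 1.* Let $f$ be tight, with $f(u)=0$. Some $y\in\operatorname{conv}(J)$ is within $\theta(J)$ of $a_u$. Hence $\min_{j\in J}f(j)\le f(y)\le\theta(J)$.

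Conversely, let $a_u$ be at distance $\theta(J)$ from $\operatorname{conv}(J)$, and let $q$ attain (10) for this point and these columns. The function $f(x)=q^\top x-\min_{v\in N}q^\top a_v$ is tight, and $f(j)\ge f(u)+\theta(J)\ge\theta(J)$ for all $j\in J$. We can find $u$ and $q$ by solving the LP (10) for each column. ∎

*Proof of Lemma 2.* (a) Arrange $J$ according to a bijection attaining $\operatorname{err}(J)$. Then $a_u-A(:,J)H(:,u)=(W-A(:,J))H(:,u)+E(:,u)$ has norm at most $\operatorname{err}(J)+\epsilon$. The second bound follows from $\|w_k\|_1=1$ and $\|a_u\|_1\le1+\epsilon$. The set of basis indices has error at most $\epsilon$, and hence residual at most $2\epsilon$.

(b) If $r=1$, take $\psi_1=0$. Otherwise $w_k$ is at distance at least $\kappa$ from the hull of the other columns of $W$. By (10), there is $q$ with $\|q\|_\infty\le1$ and $q^\top(w_{k'}-w_k)\ge\kappa$ for all $k'\ne k$. Put $\psi_k(x)=q^\top(x-w_k)+\epsilon$. Then $\psi_k(\phi(k))\le2\epsilon$, and

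$$\psi_k(u)\ge q^\top(WH(:,u)-w_k)\ge\kappa(1-H(k,u))\ge0.$$

Inequality (1) follows from $H(k,u)+H(k',u)\le1$. ∎
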